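# Score-Repellent Monte Carlo without Uniform Drift: Stability, Growing Repellence, and Faster Central Limit Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-Repellent Monte Carlo (SRMC) runs an MCMC kernel on a target tilted by a running average of past scores. For a fixed repellence strength, Hu et al. (2026a) obtained almost sure convergence and a central limit theorem (CLT) under a drift and minorization condition that is uniform in the tilt. We show that no kernel family satisfies this condition when the strength is positive, and that SRMC can diverge when drift and minorization hold only on bounded sets of tilts. We then prove the theorem under a one-sided drift condition on the tilted energy, which we verify for concrete samplers, including finite-difference SR-MALA for Bayesian logistic regression. The new theorem allows every step-size exponent $\rho\in(0,1]$, gives convergence of all moments, and lets the repellence grow like $n^\kappa$ for any $\kappa<\rho$. Growth improves the rate of the score history from $n^{-\rho/2}$ to $n^{-(\rho+\kappa)/2}$. For $0<\kappa<\rho/2$, general estimators attain exactly the variance that a fixed strength approaches in the limit, and the threshold $\rho/2$ is sharp.

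## 1 Introduction

The accuracy of Markov chain Monte Carlo (MCMC) is limited by correlation along the trajectory. History-dependent samplers reduce this correlation by steering the chain away from what it has over-sampled. On finite graphs, self-repellent random walks with strength $\alpha$ have asymptotic covariance $O(1/\alpha)$ (Doshi et al., 2023), and an estimator on a slower time scale reaches $O(1/\alpha^2)$ (Hu et al., 2024). True self-avoiding walks achieve error $O(\sqrt{\log n}/n)$ (Ding & Anantharam, 2026). All of these store a count for each state or edge.

Hu et al. (2026a) introduced SRMC to bring repellence to $\mathbb R^d$ with $O(d)$ memory. Their Theorem 3.3 gives almost sure convergence and a joint CLT for fixed $\alpha$ and step sizes $n^{-\rho}$ with $\rho\in(1/2,1]$. Hu et al. (2026b) extend it to matrix-weighted tilts under the same assumptions. They also identify the limit of the estimator variance as $\alpha\to\infty$ with the variance of a score control variate (Assaraf & Caffarel, 1999; Mira et al., 2013).

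Both papers obtain stability from the stochastic approximation (SA) theory of Borkar et al. (2025), through one drift and minorization condition for all tilts. Such a condition forces the invariant laws to share a common component, whereas strong tilts in opposite directions are nearly singular. Other SA results use local conditions, but they reinitialize the algorithm (Andrieu et al., 2005) or take its convergence as given (Fort, 2015). This leaves the following question.

*For which kernels is the unprojected SRMC recursion stable, and can repellence improve the rate of convergence as well as the variance constant?*

Our approach asks only that the kernel bring the tilted energy below a certain level. Below that level, the history update is contracting. The contributions are as follows.

- We prove that the kernel assumption of Hu et al. (2026a) cannot hold for $\alpha>0$, and that local conditions do not suffice (Propositions 3.2 and 3.3).
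- We prove their conclusions under a one-sided drift condition, with weaker assumptions on the target, for all $\rho\in(0,1]$ and with all moments. We extend the result to growing repellence and to the ordinary sample mean (Theorem 3.4).
- We verify the new condition for several samplers at every repellence strength (Proposition 3.5). We also show that the range of growth rates in the estimator CLT is sharp (Proposition 3.6).

The proofs use the compound Lyapunov functions of Andrieu et al. (2015) and the Poisson-equation method of Benveniste et al. (1990). Exponents $\rho\le1/2$ for Markovian SA were studied by Lauand & Meyn (2024). The averaging and two-time-scale effects have classical counterparts in Polyak & Juditsky (1992) and Mokkadem & Pelletier (2006).

## 2 Score-Repellent Monte Carlo

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U\in C^1$, $\min U=0$ and score $s=-\nabla U$. We index the surrogates by the tilt $\lambda\in\mathbb R^d$:
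$$U_\lambda\triangleq U+\lambda^\top s,\qquad \pi_\lambda\propto e^{-U_\lambda}.$$
Let $P_\lambda$ be a measurable family of Markov kernels with invariant laws $\pi_\lambda$. To estimate $\mu=\pi(f)$, start from a deterministic $(X_0,\theta_0,\mu_0)$, set $\lambda_n=\alpha_n\theta_n$, and iterate
$$X_n\sim P_{\lambda_{n-1}}(X_{n-1},\cdot),\qquad
\begin{bmatrix}\theta_n\\ \mu_n\end{bmatrix}
=(1-\gamma_n)\begin{bmatrix}\theta_{n-1}\\ \mu_{n-1}\end{bmatrix}
+\gamma_n\begin{bmatrix}s(X_n)\\ f(X_n)\end{bmatrix}. \tag{1}$$
The schedules are
$$\gamma_n=(n+1)^{-\rho},\quad \alpha_n=\alpha(n+1)^\kappa,\quad \beta_n\triangleq\alpha_n\gamma_n,\qquad \alpha>0,\quad 0\le\kappa<\rho\le1. \tag{2}$$
The case $\kappa=0$ is the algorithm of Hu et al. (2026a). We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_r$ for the $L^r$ norm, and $\mathcal P$ for the measurable functions of polynomial growth.

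**Metropolis-Hastings (MH).** For a proposal density $q_\lambda$, accepted moves have density
$$\psi_\lambda(x,y)=\min\{q_\lambda(x,y),\ q_\lambda(y,x)e^{U_\lambda(x)-U_\lambda(y)}\}. \tag{3}$$
A *Gaussian-proposal kernel* is an MH kernel with $q_\lambda(x,\cdot)=\mathcal N(m_\lambda(x),2\Lambda)$, where $\Lambda\succ0$, $m_0\in\mathcal P$, and $m_\lambda(x)$ is Lipschitz in $\lambda$ uniformly in $x$. The random walk $m_\lambda(x)=x$ is an example.

**Langevin proposals.** The score-repellent Metropolis-adjusted Langevin algorithm (SR-MALA) takes $m_\lambda(x)=x+\Lambda\tilde s_\lambda(x)$, usually with $\Lambda=\eta I$. Its *exact* and *finite-difference* versions (Hu et al., 2026a, Eqs. (5) and (6)) use, respectively,
$$\tilde s_\lambda(x)=s(x)+\nabla^2U(x)\lambda,\qquad
\tilde s_\lambda(x)=s(x)+\frac{s(x)-s(x+\epsilon\lambda)}{\epsilon}.$$
Here $\epsilon>0$ is fixed and arbitrary. Both versions preserve $\pi_\lambda$, since (3) uses the actual proposal density.

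## 3 Theoretical Analysis

**Assumption 1 (Target).** The score is $L$-Lipschitz, and there are $c_0,p>0$ such that $U(x)\ge c_0|x|^p$ for large $|x|$.

Hu et al. (2026a) additionally require $p>1$ and a positive definite limit of the rescaled Hessian along every ray.

**Lemma 3.1 (Well-posedness).** Under Assumption 1, every $\pi_\lambda$ is well defined, $\pi(s)=0$, and $\mathrm{Cov}_{\pi_\lambda}(s,s)\succ0$. For $F\in\mathcal P$, the map $\lambda\mapsto\pi_\lambda(F)$ is smooth, with Jacobian $-\mathrm{Cov}_{\pi_\lambda}(F,s)$.

For $\alpha>0$, Assumption 2 of Hu et al. (2026a), as spelled out in their Appendix C.3, implies the following. There are $V:\mathbb R^d\to[0,\infty)$, $\chi:\mathbb R^d\to[0,1]$, $b>0$ and a probability measure $\nu$ such that
$$P_\lambda e^V\le e^{V-1+b\chi},\qquad \sum_{j\ge0}2^{-j-1}P_\lambda^j(x,\cdot)\ge\chi(x)\nu\qquad\text{for all }\lambda,x. \tag{4}$$

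**Proposition 3.2 (Uniform drift is impossible).** Under Assumption 1, no family with $\pi_\lambda P_\lambda=\pi_\lambda$ satisfies (4).

**Proposition 3.3 (Local drift is insufficient).** Let $\pi=\mathcal N(0,1)$, $\alpha=1$, $\kappa=0$ and $\rho=2/3$. There is a proposal kernel, independent of $\lambda$, whose MH kernels have the following properties uniformly on bounded sets of tilts: geometric drift for $e^{|x|}$, minorization on compact sets, and Lipschitz dependence on $\lambda$ in the $e^{|x|}$-weighted norm. Nevertheless, if $\theta_0=0$ and $|X_0|$ is large, then $\theta_n$ is unbounded with probability at least $1/2$.

Some global condition is therefore needed, and it must let the chain follow the tilt. We use
$$V_\lambda(x)\triangleq1+\big[U_\lambda(x)+c|\lambda|-a|\lambda|^2\big]_+,\qquad W\triangleq1+U.$$

**Assumption 2 (One-sided drift and local regularity).**

(a) There are $c>0$ and $a\in[0,1/(2\alpha)]$, with $a=0$ if $\kappa>0$, such that for every $r\ge1$ there exist $\delta_r\in(0,1)$ and $b_r<\infty$ with
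$$P_\lambda V_\lambda^r\le(1-\delta_r)V_\lambda^r+b_r\qquad\text{for all }\lambda.$$

(b) For every ball $\mathcal B$, there are $j\ge1$ and a nonzero measure $\nu$ with $P_\lambda^j(x,\cdot)\ge\nu$ for all $\lambda,x\in\mathcal B$.

(c) For every ball $\mathcal B$ and $r\ge1$, there are $K,r'$ with $|P_\lambda\phi-P_{\lambda'}\phi|\le K|\lambda-\lambda'|W^{r'}$ whenever $\lambda,\lambda'\in\mathcal B$ and $|\phi|\le W^r$.

Part (a) imposes no mixing inside $\{V_\lambda=1\}$, a set whose location and size depend on $\lambda$.

Let $\vartheta_n=(\theta_n,\mu_n)$ and $\vartheta^\star=(0,\mu)$. Write $C_F=\mathrm{Cov}_\pi(F,s)$, $S=C_s$ and $g=f-C_fS^{-1}s$. For a stationary chain $(X'_k)$ with kernel $P_0$, define
$$\Gamma(F)\triangleq\lim_{n\to\infty}\frac1n\mathrm{Cov}\Big(\sum_{k=1}^nF(X'_k)\Big),\qquad
A^\star\triangleq\begin{bmatrix}-I-\alpha S&0\\-\alpha C_f&-I\end{bmatrix}.$$

**Theorem 3.4 (Convergence and CLTs for fixed and growing repellence).** Suppose Assumptions 1 and 2 hold, $f\in\mathcal P$, and the schedules are given by (2).

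(i) Almost surely, $\lambda_n\to0$ and $\vartheta_n\to\vartheta^\star$. For every $r\ge1$,
$$\|\theta_n\|_r=O\big(n^{-(\rho+\kappa)/2}\big),\qquad \|\mu_n-\mu\|_r=O\big(n^{-\rho/2}+n^{-(\rho-\kappa)}\big).$$

(ii) If $\kappa=0$, then $\gamma_n^{-1/2}(\vartheta_n-\vartheta^\star)\Rightarrow\mathcal N(0,\Sigma_\vartheta)$, where
$$\Big(\tfrac{1_{\rho=1}}2I+A^\star\Big)\Sigma_\vartheta+\Sigma_\vartheta\Big(\tfrac{1_{\rho=1}}2I+A^\star\Big)^\top+\Gamma((s,f))=0.$$

(iii) If $\kappa>0$, then
$$\sqrt{\alpha_n/\gamma_n}\;\theta_n\Rightarrow\mathcal N(0,\Sigma_\infty),\qquad S\Sigma_\infty+\Sigma_\infty S=\Gamma(s).$$
If also $\kappa<\rho/2$, then jointly, and with independent limits,
$$\gamma_n^{-1/2}(\mu_n-\mu)\Rightarrow\mathcal N\big(0,\ \Gamma(g)/(2-1_{\rho=1})\big).$$

(iv) If $1/2<\rho-\kappa<1$, then
$$\frac1{\sqrt n}\sum_{k=1}^n\big(f(X_k)-\mu\big)\Rightarrow\mathcal N\big(0,\Gamma(f-Bs)\big),\qquad B=\lim_{n\to\infty}C_f(\alpha_n^{-1}I+S)^{-1}.$$

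In each of these CLTs, all moments converge as well.

Part (ii) is the conclusion of Hu et al. (2026a, Theorem 3.3). The estimator covariance in (iii) is the large-$\alpha$ limit found by Hu et al. (2026b). Here a single run attains it, without estimating $C_f$ or $S$.

The next result supplies kernels to which the theorem applies.

**Proposition 3.5 (Admissible kernels).** Under Assumption 1, Assumption 2 holds for all schedules (2) in cases (a)–(c) below, and for all schedules with $\kappa=0$ in case (d).

(a) Finite-difference SR-MALA, provided $s(x)=-Ax+o(|x|)$ as $|x|\to\infty$, with $A\succ0$ and $\Lambda\prec2A^{-1}$.

(b) Any Gaussian-proposal kernel mixed, with any fixed positive weight, with the independence MH kernel whose proposal is a fixed multivariate Student density.

(c) Independent surrogate sampling, $P_\lambda(x,\cdot)=\pi_\lambda$.

(d) Exact SR-MALA, provided $U\in C^2$, $\nabla^2U(x)\to A\succ0$ as $|x|\to\infty$, and $\Lambda\prec2A^{-1}$.

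Case (a) covers Gaussians, finite Gaussian mixtures with a common covariance, and logistic regression with a Gaussian prior. For each of these, the Hessian and $s(x)+Ax$ are bounded. The restriction on $\Lambda$ does not involve the repellence strength. Cases (b) and (c) need nothing from the target beyond Assumption 1.

**Proposition 3.6 (Sharpness).** Let $\pi=\mathcal N(0,1)$, $P_\lambda(x,\cdot)=\pi_\lambda$ and $f(x)=x^2$. If $\rho/2\le\kappa<\rho$, then $\|\mu_n-\mu\|_2\asymp n^{-(\rho-\kappa)}$, and $\gamma_n^{-1/2}(\mu_n-\mu)$ has no centered Gaussian limit.

**Gaussian target and mean estimation.** Let $\pi=\mathcal N(\mu,A^{-1})$, $f(x)=x$ and $\bar X_n=n^{-1}\sum_{k=1}^nX_k$. When $\rho=1$, we have $\bar X_n-\mu=-A^{-1}((n+1)\theta_n-\theta_0)/n$. For every $\kappa\in(0,1)$, part (iii) therefore gives
$$n^{(1+\kappa)/2}(\bar X_n-\mu)\Rightarrow\mathcal N(0,\alpha^{-1}A^{-1}\Sigma_\infty A^{-1}),$$
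and the mean squared error is $O(n^{-1-\kappa})$.

For fixed repellence and $1/2<\rho<1$, part (iv) applies with $f-Bs=\mu-A^{-1}(I+\alpha A)^{-1}s$. The limiting covariance is then $O(1/\alpha^2)$, compared with the $O(1/\alpha)$ obtained by Hu et al. (2026a) at $\rho=1$.

**Remark 3.7 (Matrix-weighted tilts).** For fixed $M\succ0$, the substitution $x=M^{1/2}x'$ turns the tilt $\alpha_n\theta^\top Ms(x)$ of Hu et al. (2026b) into ours. It preserves Assumption 1 and each case of Proposition 3.5, so those samplers are covered too.

## 4 Concluding Remarks and Future Works

A one-sided drift of the tilted energy stabilizes SRMC, even when the repellence diverges. With $\rho=1$ and $\kappa<1/2$, the score average converges at a rate arbitrarily close to $n^{-3/4}$, while every test function in $\mathcal P$ keeps a root-$n$ CLT.

Some cases remain open. A pure random-walk proposal lowers the energy too slowly for Assumption 2(a), so we cover it only with the independence component of Proposition 3.5(b). We have not treated Hamiltonian kernels or a weight matrix learned online.

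## A Technical Details and Proofs for Section 3

The constants $K,K_r$ may change between lines and do not depend on time. We write $\mathbb E_n$ for expectation given $X_0,\dots,X_n$. A random sequence is $O_L(t_n)$ if its $L^r$ norm is $O(t_n)$ for every $r<\infty$. Theorem 3.4 is proved in Appendices A.4–A.7.

### A.1 Proof of Lemma 3.1

Lipschitz continuity gives $0\le U(x+s(x)/L)\le U(x)-|s(x)|^2/(2L)$. Hence
$$|s|^2\le2LU,\qquad \tfrac12U-L|\lambda|^2\le U_\lambda\le\tfrac32U+L|\lambda|^2, \tag{5}$$
and therefore
$$U\le2V_\lambda+K|\lambda|^2,\qquad V_\lambda\le K(W+|\lambda|^2). \tag{6}$$
Since $U$ grows at least like $|x|^p$ and at most quadratically, $\mathcal P$ consists of the functions bounded by a multiple of a power of $W$.

By (5), all the required integrals converge and can be differentiated under the integral sign. Both $e^{-U}$ and its gradient are integrable, so $\pi(s)=0$.

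For each unit vector $e$, $U(te)\to\infty$ as $t\to\pm\infty$. Thus the continuous function $e^\top s$ takes both signs, and its variance under $\pi_\lambda$ is positive. ∎

### A.2 Proofs of Propositions 3.2 and 3.3

*Proof of Proposition 3.2.* Suppose (4) holds. Jensen's inequality gives $P_\lambda V\le V-1+b\chi$. By invariance, for every $N>0$,
$$\pi_\lambda\big(V\wedge N-(V-1+b\chi)\wedge N\big)\le0.$$
The integrand converges boundedly to $1-b\chi$, so $\pi_\lambda(\chi)\ge1/b$. Integrating the minorization against $\pi_\lambda$ gives $\pi_\lambda\ge\nu/b$ for every $\lambda$.

Fix a unit vector $e$. Since $\pi(e^\top s<0)>0$,
$$\pi_{te}(e^\top s\ge0)\le1/\pi\big(\exp(-te^\top s)\big)\to0\qquad(t\to\infty).$$
Hence $\nu(e^\top s\ge0)=0$. Replacing $e$ by $-e$ gives $\nu(e^\top s\le0)=0$, a contradiction. ∎

*Proof of Proposition 3.3.*

**Step 1: The kernel.** From $x$, make one of the following proposals, and otherwise stay:

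- a uniform point of $[x-1,x+1]$, with probability $1/3$;
- the expansion $-2x$, with probability $1/3$;
- the contraction $-x/2$, with probability $e^{-|x|}/3$.

Local moves use the usual Metropolis rule. Including the Jacobian, the MH ratio of the expansion is
$$R_\lambda(x)=2\exp\big(-2|x|-\tfrac32x^2-3\lambda x\big),$$
and the reverse move from $-2x$ has ratio $1/R_\lambda(x)$.

Let $\lambda$ stay bounded and put $v=e^{|x|}$. As $|x|\to\infty$, inward local moves are accepted, outward ones are asymptotically rejected, and $R_\lambda(x)e^{|x|}\to0$. Hence $\limsup P_\lambda v/v\le1-1/(6e)$, uniformly in $\lambda$. Also $P_\lambda v$ is locally bounded, so the geometric drift holds. Repeated local moves give minorization on compact sets.

The $\lambda$-derivative of the log ratio is at most $1$ in absolute value for local moves, and at most $3|x|$ for the others. Since $|x|R_\lambda(x)e^{|x|}$ and $|x|e^{-|x|}$ are bounded, the Lipschitz property follows.

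**Step 2: Escape without contractions.** First suppress all contractions. Then $|X_n|\ge|X_k|-(n-k)$ for $k\le n$, so $|\theta_n|\le|X_n|+n$.

Put $n_j=j^4$ and $E_j=\{|X_{n_j}|\ge(3/2)^j\}$, and suppose $E_j$ holds with $j$ large. One expansion during $(n_j,n_{j+1}]$ implies $E_{j+1}$, because then $|X_{n_{j+1}}|\ge2(|X_{n_j}|-n_{j+1})$.

Until that expansion, $X_k/X_{n_j}=1+o(1)$. The sum of $\gamma_k$ over the first half of the interval is of order $j^{1/3}$. So if no expansion has yet occurred, $\theta_k/X_k=-1+o(1)$ throughout the second half, and $R_{\theta_k}(X_k)\ge1$ there. Given the past, $E_{j+1}$ thus fails with probability at most $(2/3)^{j^3}$.

For large $J$ and $|X_0|\ge(3/2)^J+n_J$, all $E_j$ with $j\ge J$ therefore hold with probability at least $3/4$.

**Step 3: Restoring contractions.** On this event, $|X_n|\ge|X_0|-n_J$ for $n\le n_J$, and $|X_n|\ge\frac12(3/2)^j$ on $[n_j,n_{j+1}]$ for $j\ge J$. Couple the two processes until the first proposed contraction. The probability that it occurs while these bounds hold is at most
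$$n_Je^{n_J-|X_0|}+\sum_{j\ge J}n_{j+1}e^{-(3/2)^j/2},$$
which is below $1/4$ for large $J$. With probability at least $1/2$, we get $|\theta_n-(1-\gamma_n)\theta_{n-1}|=\gamma_n|X_n|\to\infty$. ∎

### A.3 Verification of Assumption 2: Proof of Proposition 3.5

**Step 1: Local conditions.** Consider an MH kernel with a Gaussian or Student proposal as in the statement, and let $\lambda,\lambda'$ range over a ball. The density (3) is bounded below on compact sets, which gives Assumption 2(b).

The logarithm of each term in (3) is Lipschitz in $\lambda$ with constant $K(1+|x|+|y|)^j$, for some $j$. The same holds for their minimum, so
$$|\psi_\lambda-\psi_{\lambda'}|\le K|\lambda-\lambda'|(1+|x|+|y|)^j(\psi_\lambda+\psi_{\lambda'}).$$
The proposal densities are bounded. Thus $\psi_\lambda\le K$, and (5) gives $\psi_\lambda(x,y)\le Ke^{-U(y)/4}$ when $U(y)\ge6U(x)$. The remaining $y$ lie in a ball whose radius is polynomial in $|x|$. Every moment of $\psi_\lambda(x,\cdot)$ therefore grows polynomially in $x$. Assumption 2(c) now follows from
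$$(P_\lambda-P_{\lambda'})\phi(x)=\int(\psi_\lambda-\psi_{\lambda'})(x,y)\,(\phi(y)-\phi(x))\,dy.$$
Both conditions pass to mixtures. For independent sampling, they follow from (5) and Lemma 3.1.

**Step 2: A criterion for the drift.** For these MH kernels and $0<t<1$, (3) gives
$$\int e^{t(U_\lambda(y)-U_\lambda(x))}\psi_\lambda(x,y)\,dy\le K\int q_\lambda(x,y)^{1-t}dy.$$
For small $t$, the right side is bounded over all $x$ and $\lambda$. So if $X\sim P_\lambda(x,\cdot)$, each moment of $\Delta=(U_\lambda(X)-U_\lambda(x))_+$ is uniformly bounded. This also holds for mixtures.

It suffices to find $\omega\in(0,1)$ and $v_0$ such that
$$V_\lambda(x)\ge v_0\quad\Longrightarrow\quad P_\lambda\big(x,\{V_\lambda\le(1-\omega)V_\lambda(x)\}\big)\ge\omega. \tag{7}$$
Indeed, writing $v=V_\lambda(x)$, we have $V_\lambda(X)\le v+\Delta$, and (7) yields
$$P_\lambda V_\lambda^r(x)\le v^r+K_rv^{r-1}-\omega^2v^r1_{v\ge v_0}.$$
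This implies Assumption 2(a).

**Step 3: Finite-difference SR-MALA.** Take $a=0$ and $c=1$. Put $Q(x)=x^\top Ax/2$, $t=|x|+|\lambda|$ and $z=x-\lambda$. Since $V_\lambda(x)\le K(1+t^2)$, it is enough to treat large $t$ with $V_\lambda(x)>1$. Uniformly for $|y|=O(t)$,
$$U_\lambda(y)=Q(y-\lambda)-Q(\lambda)+o(t^2),\qquad \tilde s_\lambda(y)=-A(y-\lambda)+o(t). \tag{8}$$
Thus $V_\lambda(x)>1$ implies $Q(z)\ge Q(\lambda)-o(t^2)$. As $t\le|z|+2|\lambda|$, we obtain $|z|\ge t/K$.

Write the proposal as $Y=m_\lambda(x)+(2\Lambda)^{1/2}\xi$, with $\xi$ standard normal. On $\{|\xi|\le1\}$, we have $Y-\lambda=w+o(t)$, where $w=(I-\Lambda A)z$. Let $u=A^{1/2}z$ and $E=A^{1/2}\Lambda A^{1/2}$, so that $0\prec E\prec2I$. Up to $o(t^2)$, the energy decrease and the log acceptance ratio are
$$Q(z)-Q(w)=\tfrac12u^\top E(2I-E)u,$$
$$Q(z)-Q(w)-\tfrac14(z+w)^\top A\Lambda A(z+w)=\tfrac14u^\top E^2(2I-E)u.$$
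Both are at least $t^2/K$. The proposal is therefore accepted, and $V_\lambda(Y)\le\max\{1,V_\lambda(x)-t^2/K\}$. This proves (7).

**Step 4: Exact SR-MALA.** Take $a=1/(2\alpha)$ and $c=1$. The Hessian condition implies $s(x)=-Ax+o(|x|)$. Now $V_\lambda(x)>1$ also forces $|\lambda|\le K(1+|x|)$, so $|x|\to\infty$ with $t$, and (8) holds at $y=x$.

At $y=Y$, the second formula in (8) has the additional error $(\nabla^2U(Y)-A)\lambda$. Outside a large fixed ball, this error is at most an arbitrarily small multiple of $t$, so the log acceptance ratio stays positive.

A Gaussian with covariance $2\Lambda$ falls outside that ball with probability at least some $2p_0>0$, whatever its mean. Choose $R$ with $\mathbb P(|\xi|>R)\le p_0$. Step 3 then applies on the event that $Y$ is outside the ball and $|\xi|\le R$, which has probability at least $p_0$.

**Step 5: Student mixtures and independent sampling.** For every unit $e$, there is a point where $e^\top s<0$. By continuity and compactness of the sphere, there are $c>0$ and finitely many balls such that each $\lambda$ satisfies $\lambda^\top s\le-2c|\lambda|$ on one of them. Call that ball $\mathcal D_\lambda$. Use this $c$ and $a=0$. On $\mathcal D_\lambda$, we have $U_\lambda\le K-2c|\lambda|$ and $V_\lambda\le K$.

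Suppose $V_\lambda(x)>1$. A Student proposal lands in $\mathcal D_\lambda$ with probability bounded below. Its log acceptance ratio is then at least
$$V_\lambda(x)+c|\lambda|-K-K\log(1+|x|).$$
By (6) and Assumption 1, $\log(1+|x|)\le K\log(2+V_\lambda(x)+|\lambda|)$. The proposal is thus accepted once $V_\lambda(x)$ is large, which proves (7).

For independent sampling, integrating over $\mathcal D_\lambda$ gives $\int e^{-U_\lambda}\ge e^{2c|\lambda|}/K$. By (6), $\sqrt U\le K(V_\lambda+|\lambda|)$. Hence
$$\pi_\lambda(V_\lambda^r)\le1+K\int V_\lambda^re^{-V_\lambda-c|\lambda|}dx\le1+K_r\int e^{-\sqrt U/K}dx<\infty$$
uniformly in $\lambda$, which gives Assumption 2(a). ∎

### A.4 Stability Analysis

Define $\tau_n$ by $1-\beta_n\tau_n=(1+1/n)^\kappa(1-\gamma_n)$. Then
$$\lambda_n=\lambda_{n-1}+\beta_nH_n,\qquad H_n=s(X_n)-\tau_n\lambda_{n-1}. \tag{9}$$
Using $(1+1/n)^\kappa\le1+\kappa/n$ and $\gamma_n\ge1/(n+1)$, we obtain
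$$(1-\kappa)\gamma_n\le\beta_n\tau_n\le\gamma_n,\qquad 2a\le\tau_n\le1/\alpha,\qquad(1-\gamma_n)\gamma_{n-1}\le\gamma_n. \tag{10}$$

**Lemma A.1.** The sequences $X_n$ and $\lambda_n$ are $O_L(1)$. There is a closed ball $\mathcal B$ centered at $0$ such that $\mathbb P(\lambda_n\notin\mathcal B)=O(n^{-j})$ for every $j$.

*Proof.* By (6), Assumption 2(a) and induction, all moments are finite at each fixed time. We may therefore take $n$ large. Abbreviate $\lambda=\lambda_{n-1}$, $\beta=\beta_n$ and $\tau=\tau_n$, and set
$$\mathsf V_n=V_{\lambda_n}(X_n),\qquad Y_n=V_\lambda(X_n),\qquad D_n=U(X_n)+c|\lambda|+\tfrac\tau2|\lambda|^2.$$

**Step 1: Pathwise estimates.** By (5) and (10), $|H_n|^2\le KD_n$. The definition of $V_\lambda$ and the inequality $2a\le\tau$ give
$$\lambda^\top H_n=U_\lambda(X_n)-U(X_n)-\tau|\lambda|^2\le Y_n-D_n.$$
Consequently,
$$|\lambda_n|^2\le|\lambda|^2+2\beta(Y_n-D_n)+K\beta^2D_n. \tag{11}$$
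Changing the tilt raises the drift function by at most
$$\mathsf V_n-Y_n\le\beta|H_n|\big(|s(X_n)|+c+2a|\lambda|\big)\le K\beta(1+D_n). \tag{12}$$

**Step 2: A compound Lyapunov function.** Let $\ell=3/\delta_1$ and $\Phi_n=|\lambda_n|^2+\ell\beta_n\mathsf V_n$. Since $\beta_n\downarrow0$, the term $-2\beta D_n$ in (11) absorbs all terms of order $\beta^2D_n$. Thus
$$\Phi_n\le\Phi_{n-1}+\beta\big[(\ell+2)Y_n-\ell\mathsf V_{n-1}+1-D_n\big].$$
Put $\zeta_n=(\ell+2)(Y_n-\mathbb E_{n-1}Y_n)$ and $b'=(\ell+2)b_1+1$. The drift condition gives $\mathbb E_{n-1}|\zeta_n|^r\le K_r\mathsf V_{n-1}^r$. As $(\ell+2)(1-\delta_1)\le\ell-1$, we have, for any $R$,
$$\Phi_n-R\le Z'+\beta\zeta_n,\qquad Z'\triangleq\Phi_{n-1}-R+\beta\big[b'-\mathsf V_{n-1}-c|\lambda|-\tfrac\tau2|\lambda|^2\big].$$

Fix $R$ so large that $u^2+v>R-1$ with $u,v\ge0$ implies $cu+v/2\ge b'$. Let $Z_n=(\Phi_n-R)_+$.

If $Z'>0$, then $\Phi_{n-1}>R-1$, and hence $c|\lambda|+\mathsf V_{n-1}/2\ge b'$. Since $2\tau\ell\beta_{n-1}\le1$ for large $n$, it follows that
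$$Z'+\tfrac14\beta\mathsf V_{n-1}\le(1-\tfrac12\beta\tau)Z_{n-1}\qquad\text{on }\{Z'>0\}. \tag{13}$$

**Step 3: Moment recursions.** Fix $r>2/(\rho-\kappa)$ and write $y=\beta\mathsf V_{n-1}$. Taylor's formula gives
$$\mathbb E_{n-1}Z_n^r\le(Z'_+)^r+K_r\big((Z'_+)^{r-2}y^2+y^r\big).$$
By Young's inequality, the right side is at most $(Z'_++y/4)^r+K_r'y^r$. Put $u_n=\mathbb EZ_n^r$ and $v_n=\beta_n^r\,\mathbb E\mathsf V_n^r$. Then (13) yields
$$u_n\le(1-\tfrac12\beta\tau)^ru_{n-1}+K_rv_{n-1}. \tag{14}$$

By (6), $D_n\le K(Y_n+|\lambda|^2)\le K(Y_n+Z_{n-1})$. So (12) gives $\mathsf V_n\le(1+K\beta)Y_n+K\beta Z_{n-1}$. With the drift condition, this implies
$$\mathbb E\mathsf V_n^r\le(1-\delta_r/2)\,\mathbb E\mathsf V_{n-1}^r+K_r+K_r\beta^ru_{n-1}. \tag{15}$$

**Step 4: Conclusion.** Let $\Psi_n=u_n+(4K_r/\delta_r)v_n$, with $K_r$ taken from (14). We have $\beta\tau\ge(1-\kappa)/(n+1)$ and $\beta^{2r}=o(1/n)$. Hence (14) and (15) give, for large $n$,
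$$\Psi_n\le\Big(1-\frac{r(1-\kappa)}{4n}\Big)\Psi_{n-1}+K_r\beta_n^r.$$
Set $\omega=r(\rho-\kappa)/5$. Then $\omega<r(1-\kappa)/4$ and $\beta_n^r=O(n^{-1-\omega})$, so induction shows that $\Psi_n=O(n^{-\omega})$.

The constant $R$ does not depend on $r$, and $|\lambda_n|^2\le R+Z_n$. Taking $\mathcal B=\{|\lambda|^2\le R+1\}$ and $r$ arbitrarily large proves both claims about $\lambda_n$. Finally, (15) shows that $\mathbb E\mathsf V_n^r$ is bounded, and (6) gives $X_n=O_L(1)$. ∎

### A.5 Noise Decomposition and Rate of the Tilt

For $F\in\mathcal P$, define
$$N_k^F\triangleq F(X_k)-\pi(F)+C_F\lambda_{k-1}.$$

**Lemma A.2.** We have $\lambda_n=O_L(\sqrt{\beta_n})$. For each $F\in\mathcal P$, there are martingale differences $\xi_k$ and an adapted sequence $T_k$, both $O_L(1)$, such that
$$N_k^F=\xi_k+T_{k-1}-T_k+O_L(\beta_k). \tag{16}$$
Moreover, $\mathbb E_{k-1}\xi_k\xi_k^\top=J(X_{k-1})+O_L(\sqrt{\beta_k})$ for some $J\in\mathcal P$ with $\pi(J)=\Gamma(F)$.

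*Proof.* **Step 1: The Poisson equation on $\mathcal B$.** We use Harris' theorem in the form of Hairer & Mattingly (2011, Theorems 1.2 and 1.3). Suppose $V\ge1$, $PV\le(1-\delta)V+b$, and $P(x,\cdot)\ge\nu\ne0$ on $\{V\le R'\}$ for some $R'>2b/\delta$. Then $P$ is geometrically ergodic in the $V$-weighted norm, with constants depending only on $\delta$, $b$, $R'$ and the mass of $\nu$.

By (6), $V_\lambda$ and $W$ are comparable uniformly over $\lambda\in\mathcal B$. Apply the theorem to $V_\lambda^r$ and $P_\lambda^j$, with $j$ from Assumption 2(b). Iterating the drift inequality leaves the ratio $b/\delta$ unchanged, so $R'$ can be fixed before $j$. It follows that
$$\mathcal G_\lambda\phi=\sum_{i\ge0}\big(P_\lambda^i\phi-\pi_\lambda(\phi)\big)$$
satisfies $|\mathcal G_\lambda\phi|\le K_rW^r$ whenever $|\phi|\le W^r$ and $\lambda\in\mathcal B$.

The function $\hat F_\lambda=\mathcal G_\lambda F$ solves $\hat F_\lambda-P_\lambda\hat F_\lambda=F-\pi_\lambda(F)$ and has $\pi_\lambda$-mean zero. Subtracting two such equations gives
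$$\hat F_\lambda-\hat F_{\lambda'}=\mathcal G_\lambda(P_\lambda-P_{\lambda'})\hat F_{\lambda'}-(\pi_\lambda-\pi_{\lambda'})(\hat F_{\lambda'}).$$
Define $J_\lambda=P_\lambda(\hat F_\lambda\hat F_\lambda^\top)-(P_\lambda\hat F_\lambda)(P_\lambda\hat F_\lambda)^\top$. By Assumption 2(c) and Lemma 3.1, the functions $\hat F_\lambda$, $P_\lambda\hat F_\lambda$ and $J_\lambda$ are bounded and Lipschitz in $\lambda\in\mathcal B$, with constants polynomial in $x$.

**Step 2: Decomposition.** Let $\bar\lambda_k$ be the projection of $\lambda_k$ onto $\mathcal B$, which is used only in the analysis. Set
$$\xi_k=\hat F_{\bar\lambda_{k-1}}(X_k)-\mathbb E_{k-1}\hat F_{\bar\lambda_{k-1}}(X_k),\qquad T_k=P_{\bar\lambda_k}\hat F_{\bar\lambda_k}(X_k).$$
The Poisson equation gives
$$\begin{aligned}F(X_k)-\pi_{\bar\lambda_{k-1}}(F)={}&\xi_k+T_{k-1}-T_k+\big[\mathbb E_{k-1}\hat F_{\bar\lambda_{k-1}}(X_k)-T_{k-1}\big]\\&+\big[T_k-P_{\bar\lambda_{k-1}}\hat F_{\bar\lambda_{k-1}}(X_k)\big].\end{aligned} \tag{17}$$
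The first bracket is $O_L(1)$ and vanishes on $\{\lambda_{k-1}\in\mathcal B\}$. By Lemma A.1 and Hölder's inequality, it is $O_L(\beta_k)$. The same argument gives $\lambda_k-\bar\lambda_k=O_L(\beta_k)$. The second bracket is $O_L(\beta_k)$ by Step 1 and (9).

**Step 3: The rate.** By Lemma 3.1, $\pi_{\bar\lambda_k}(s)=-S_k\bar\lambda_k$, where
$$S_k=\int_0^1\mathrm{Cov}_{\pi_{t\bar\lambda_k}}(s,s)\,dt,\qquad \sigma I\preceq S_k\preceq KI$$
for a deterministic $\sigma>0$. Take $F=s$ and $\tilde\lambda_n=\lambda_n+\beta_nT_n$. Since $|\beta_n-\beta_{n-1}|=O(\beta_n^2)$, (9) and (17) give
$$\tilde\lambda_n=\big((1-\beta_n\tau_n)I-\beta_nS_{n-1}\big)\tilde\lambda_{n-1}+\beta_n\xi_n+O_L(\beta_n^2).$$
For large $n$, the matrix has norm at most $(1-\beta_n\tau_n)(1-\sigma\beta_n)$.

If $r\ge2$ and $\mathbb E[\xi\mid Y]=0$, Taylor's formula and Hölder's inequality give $\|Y+\xi\|_r^2\le\|Y\|_r^2+K_r\|\xi\|_r^2$. The sequence $e_n=\|\tilde\lambda_n\|_r$ is bounded by Lemma A.1, so
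$$e_n^2\le(1-\beta_n\tau_n)(1-\sigma\beta_n)e_{n-1}^2+K_r\beta_n^2.$$
The last inequality in (10) is equivalent to $(1-\beta_n\tau_n)\beta_{n-1}\le\beta_n$. Therefore
$$e_n^2/\beta_n\le(1-\sigma\beta_n)\,e_{n-1}^2/\beta_{n-1}+K_r\beta_n.$$
Thus $e_n^2/\beta_n$ is bounded, and $\lambda_n=O_L(\sqrt{\beta_n})$.

**Step 4: Linearization.** Smoothness on $\mathcal B$ and Step 3 give $\pi_{\bar\lambda_k}(F)=\pi(F)-C_F\lambda_k+O_L(\beta_k)$. Substituting in (17) proves (16).

On $\{\lambda_{k-1}\in\mathcal B\}$, the conditional covariance of $\xi_k$ is $J_{\lambda_{k-1}}(X_{k-1})$. Steps 1 and 3 and Lemma A.1 allow us to replace it by $J_0(X_{k-1})$, with error $O_L(\sqrt{\beta_k})$. For the stationary base chain, (17) holds with both brackets equal to zero. Summing it shows that $\Gamma(F)$ exists and equals $\pi(J_0)$. ∎

### A.6 Weighted Sums and Linear Recursions

**Lemma A.3.** Let $w_{n,k}$, $1\le k\le n$, be deterministic matrices, and put $w_{n,n+1}=0$. Suppose
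$$\sup_n\sum_k|w_{n,k}|^2<\infty,\qquad\sum_k|w_{n,k}-w_{n,k+1}|\to0. \tag{18}$$
Then $\sum_kw_{n,k}N_k^F=O_L(1+\sum_k|w_{n,k}|\beta_k)$. If also $\sum_k|w_{n,k}|\beta_k\to0$ and $\sum_kw_{n,k}\Gamma(F)w_{n,k}^\top\to\Sigma$, then the sum converges to $\mathcal N(0,\Sigma)$ in law and with all moments.

*Proof.* Insert (16). By summation by parts, the terms in $T_k$ tend to zero in every $L^r$. By the Burkholder and Minkowski inequalities, $\sum_kw_{n,k}\xi_k=O_L(1)$. This proves the bound.

For the limit we use the martingale CLT (Hall & Heyde, 1980, Corollary 3.1). It gives the limit $\mathcal N(0,\Sigma)$ if the summed conditional covariances tend to $\Sigma$ in probability and the summed fourth moments tend to zero. Condition (18) implies $\max_k|w_{n,k}|\to0$, so the second requirement holds.

For the first, apply (16) to the entries of $J$. This writes $\mathbb E_{k-1}\xi_k\xi_k^\top-\Gamma(F)$ as the sum of a martingale difference, a telescoping term and $O_L(\sqrt{\beta_k})$. Multiply by $w_{n,k}$ on the left and $w_{n,k}^\top$ on the right, and sum. The three contributions have $L^2$ norms bounded by constant multiples of
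$$\Big(\sum_k|w_{n,k}|^4\Big)^{1/2},\qquad\sum_k|w_{n,k}-w_{n,k+1}|,\qquad\sum_k|w_{n,k}|^2\sqrt{\beta_k}.$$
All three tend to zero. Boundedness in every $L^r$ then gives convergence of moments. ∎

**Lemma A.4.** Let $h_n\downarrow0$, $\sum h_n=\infty$ and $(\sqrt{h_{n-1}/h_n}-1)/h_n\to\iota<\infty$. Suppose
$$z_n=(I-h_nG_n)z_{n-1}+h_nN_n^F,$$
where $z_0$ and $G_n\to G$ are deterministic, and all eigenvalues of $\tilde G=G-\iota I$ have positive real part. Then
$$h_n^{-1/2}z_n=\sum_kw_{n,k}N_k^F+o(1),$$
with a deterministic remainder and weights that satisfy (18). In addition:

- $|w_{n,k}|\le K\sqrt{h_k}$;
- $\sum_k|w_{n,k}|t_k\to0$ whenever $t_k=o(\sqrt{h_k})$;
- $\sum_kw_{n,k}\Gamma(F)w_{n,k}^\top\to\Sigma$, where $\tilde G\Sigma+\Sigma\tilde G^\top=\Gamma(F)$.

*Proof.* Put $M_n=\sqrt{h_{n-1}/h_n}\,(I-h_nG_n)=I-h_n\tilde G+o(h_n)$. Iterating the recursion gives the weights $w_{n,k}=\sqrt{h_k}\,M_n\cdots M_{k+1}$.

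In a quadratic Lyapunov norm for $\tilde G$, the norm of $M_n$ is eventually at most $1-\sigma h_n$, for some $\sigma>0$. So the initial term vanishes, and
$$|w_{n,k}|\le K\sqrt{h_k}\exp\Big(-\sigma\sum_{j=k+1}^nh_j\Big).$$
Thus $\sum_k|w_{n,k}|\sqrt{h_k}$ is bounded, and $w_{n,k}\to0$ for each fixed $k$. This proves the first two listed claims. Since $w_{n,n}=\sqrt{h_n}I$ and $w_{n,k}=w_{n,k+1}(I+O(h_{k+1}))$ for $k<n$, condition (18) follows.

The sums $\Sigma_n=\sum_kw_{n,k}\Gamma(F)w_{n,k}^\top$ satisfy $\Sigma_n=M_n\Sigma_{n-1}M_n^\top+h_n\Gamma(F)$. Hence $\Sigma_n-\Sigma=M_n(\Sigma_{n-1}-\Sigma)M_n^\top+o(h_n)$, and the same contraction gives $\Sigma_n\to\Sigma$. ∎

### A.7 Proof of Theorem 3.4

In Lemma A.4, the choice $h_n=\gamma_n$ has $\iota=1_{\rho=1}/2$. When $\kappa>0$, the choice $h_n=\beta_n$ has $\iota=0$.

**Step 1: Part (i).** Lemma A.2 gives $\theta_n=\lambda_n/\alpha_n=O_L(\sqrt{\gamma_n/\alpha_n})$. Since $C_g=0$ and $\pi(g)=\mu$, the residual $y_n=\mu_n-\mu-C_fS^{-1}\theta_n$ satisfies
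$$y_n=(1-\gamma_n)y_{n-1}+\gamma_nN_n^g. \tag{19}$$
Lemmas A.3 and A.4 yield
$$y_n=O_L\Big(\sqrt{\gamma_n}+\sum_{k=1}^n\omega_{n,k}\beta_k\Big),\qquad\omega_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j).$$
The weights $\omega_{n,k}$ sum to at most one, and they are nondecreasing in $k$ by (10). Since $\beta_k$ decreases, Chebyshev's sum inequality gives
$$\sum_k\omega_{n,k}\beta_k\le\frac1n\sum_k\beta_k=O\Big(\beta_n+\frac{\log n}n\Big).$$
This proves the $L^r$ bounds. They decay polynomially for every $r$, as does $\|\lambda_n\|_r$. Markov's inequality and the Borel–Cantelli lemma give the almost sure limits.

**Step 2: Part (ii).** For $\kappa=0$, (1) is exactly
$$\vartheta_n-\vartheta^\star=(I+\gamma_nA^\star)(\vartheta_{n-1}-\vartheta^\star)+\gamma_nN_n^{(s,f)}.$$
The eigenvalues of $-A^\star$ are at least $1$, and $\beta_k=o(\sqrt{\gamma_k})$. Lemmas A.3 and A.4 give the claim.

**Step 3: Part (iii).** Rewrite (9) as
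$$\lambda_n=\big(I-\beta_n(S+\tau_nI)\big)\lambda_{n-1}+\beta_nN_n^s.$$
Here $\tau_n\le1/\alpha_n\to0$. The two lemmas, with $h_n=\beta_n$, give the limit of $\lambda_n/\sqrt{\beta_n}=\sqrt{\alpha_n/\gamma_n}\,\theta_n$.

If $\kappa<\rho/2$, then $\beta_k=o(\sqrt{\gamma_k})$. The lemmas then apply to (19), with limiting covariance $\Gamma(g)/(2-1_{\rho=1})$. Let $w^s$ and $w^g$ be the weights of the two recursions. Since $\gamma_k=o(\beta_k)$,
$$\sum_k|w^s_{n,k}||w^g_{n,k}|\le K\sum_k|w^s_{n,k}|\sqrt{\gamma_k}\to0.$$
Lemma A.3, applied to $F=(s,g)$ with block-diagonal weights, gives joint convergence with independent limits. Finally, $\gamma_n^{-1/2}(\mu_n-\mu-y_n)=O_L(\alpha_n^{-1/2})$ is negligible.

**Step 4: Part (iv).** Let $B_k=C_f(\alpha_{k-1}^{-1}I+S)^{-1}$. Then $B_k\to B$ and $|B_{k+1}-B_k|=O(1/k)$. By (1),
$$N_k^s-(\theta_k-\theta_{k-1})/\gamma_k=(I+\alpha_{k-1}S)\theta_{k-1}.$$
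Multiplying the right side by $B_k$ gives $C_f\lambda_{k-1}$. Therefore
$$f(X_k)-\mu=N_k^f-B_kN_k^s+B_k(\theta_k-\theta_{k-1})/\gamma_k.$$
We have $\theta_k/\gamma_k=O_L(\beta_k^{-1/2})$ and $|B_{k+1}/\gamma_{k+1}-B_k/\gamma_k|=O(1/(k\gamma_k))$. By summation by parts, the last term sums to $O_L(n^{(\rho-\kappa)/2})$. This is negligible against $\sqrt n$ because $\rho-\kappa<1$.

For the other two terms, apply Lemma A.3 with $F=(s,f)$ and $w_{n,k}=n^{-1/2}[-B_k,\ I]$. Condition (18) holds, the covariances converge to $\Gamma(f-Bs)$, and $n^{-1/2}\sum_k\beta_k\to0$ because $\rho-\kappa>1/2$. ∎

### A.8 Proof of Proposition 3.6

Here $\pi_\lambda=\mathcal N(\lambda,1)$, $\mu=1$ and $S=\Gamma(s)=1$. Moment convergence in Theorem 3.4(iii) gives $\mathbb E\lambda_n^2\sim\beta_n/2$. Also,
$$\mathbb E\mu_n-1=(1-\gamma_n)(\mathbb E\mu_{n-1}-1)+\gamma_n\mathbb E\lambda_{n-1}^2.$$
Since $\beta_n$ decreases and $\prod_{k=1}^n(1-\gamma_k)=O(1/n)=o(\beta_n)$, we obtain
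$$\liminf_{n\to\infty}\,(\mathbb E\mu_n-1)/\beta_n\ge1/2. \tag{20}$$
For $\kappa\ge\rho/2$, Theorem 3.4(i) shows that $(\mu_n-1)/\beta_n$ is bounded in $L^2$. Together with (20), this proves the stated order.

The ratio $\sqrt{\gamma_n}/\beta_n$ has a finite limit. If $\gamma_n^{-1/2}(\mu_n-1)$ had a centered Gaussian limit, then $(\mu_n-1)/\beta_n$ would converge in law to a centered variable. Uniform integrability would force its mean to tend to zero, contradicting (20). ∎
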